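# Exact Stock Reconciliation on Every Network, up to Log-Log Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving stock between stations can hide where a withdrawal occurred while every published count stays exact. We ask how much stock each link must be able to carry when additional servings can be made at only one station. For fixed $0<\epsilon\le1$ and $0<\delta\le1/2$, we determine the least capacity that permits $(\epsilon,\delta)$-differential privacy on every connected network of $n$ stations, up to a factor polynomial in $\log\log n$. The answer is a geometric quantity that counts the scales at which the network can be made to look one-dimensional. The same quantity governs private counts of all regions of a graph, with error proportional to boundary size, and hence the subtree counts of every rooted tree. The result concerns a single batch. The mechanism comes from a fixed-point argument, and no running-time bound is claimed.

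**CCS Concepts:** • Security and privacy → Privacy-preserving protocols.

**Keywords:** differential privacy, cover traffic, inventory reconciliation, hierarchical counts, network flows

## 1 Introduction

An exact inventory of one station discloses how many units were withdrawn there. Valech [17] conceals that number by serving additional units to standby diners, and finds the smallest roster that suffices. An organization with many stations could keep a roster at each of them. It could also keep one roster and move stock privately between stations before the count. The auditor can still add the counts over any region, and only transfers across the boundary of that region affect the sum. A small boundary therefore limits the cover available to everyone inside it.

We study the link capacity that this second arrangement needs. On a path, the problem is the private release of all prefix sums. The optimal error of order $\log^{3/2}n$ for continual release of those sums was established only in 2026 [1, 10]. On a tree, the problem is the release of all counts in a hierarchy. General bounds for linear queries leave a gap of order $\sqrt{\log n}$ even there [9, 13]. A network with cycles has exponentially many regions, and their boundaries cross.

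We give one formula for all networks. Assign lengths to the links, with total $|w|$, and put a probability distribution on the stations. Suppose that every station in its support has $T$ dyadic radii $r$ at which the ball around it has mass at most $r$ and omits some station. Let $A(G)$ be the supremum of $T^{3/2}/|w|$, or 1 if that is larger. For fixed $0<\epsilon\le1$ and $0<\delta\le1/2$, the least capacity $C(G)$ satisfies

$$\Omega\!\left(\frac{A(G)}{(\log\log n)^{6}}\right)\le C(G)\le O\!\left(A(G)(\log\log n)^{4}\right).$$

The lower bound covers stewards who observe all demand, have an unlimited roster, and sometimes exceed the capacity. The mechanism never exceeds it and uses one roster whose size does not depend on the network.

## 2 Setting

### 2.1 Transfers and reconciliation

A network is a connected multigraph $G=(V,E)$ with $n\ge16$ stations. Parallel links represent wider connections, and their number is unrestricted. The standby diners sit at one station $o$. Write $\partial S$ for the links leaving $S\subseteq V$, $e_v$ for the unit vector at $v$, and $z(S)=\sum_{v\in S}z_v$.

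Employees withdraw $q_v$ units at station $v$. The steward serves $U\ge0$ units at $o$ and carries out an integer flow $f$ along the links. The published decrease in stock is

$$W=q+Ue_o+\operatorname{div}f,$$

where $\operatorname{div}f$ is net outflow. We assume that opening stocks suffice for these operations. The network has *capacity* $C$ if $|f_e|\le C$ is required on every link. Conservation then gives

$$|W(S)-q(S)|\le C|\partial S|\qquad\text{for all }S\subseteq V\setminus\{o\}.\tag{1}$$

On a tree rooted at $o$, condition (1) says that every proper subtree count has error at most $C$.

### 2.2 Privacy objective

Random variables $X,Y$ are *$(\epsilon,\delta)$-close* if $\Pr(X\in S)\le e^\epsilon\Pr(Y\in S)+\delta$ for every event $S$, and likewise with $X$ and $Y$ exchanged. A mechanism is $(\epsilon,\delta)$-private if its outputs $W$ are close on any two demands that differ by one unit at one station [8]. The transfers themselves are not observed. Let $C(G)$ be the least integer capacity that admits a private mechanism. Capacity zero discloses demand, so $C(G)\ge1$.

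### 2.3 Sparse radii

Give each link a length $w_e\ge0$, and put $|w|=\sum_ew_e$. Let $d$ be shortest-path distance and $B(v,r)$ the set of stations within distance $r$ of $v$. We also view links as intervals, so that sets of points on them have lengths.

Let $\nu$ be a probability distribution on $V$. A radius $r=2^j$, $j\in\mathbb Z$, is *sparse at $v$* if

$$\nu(B(v,r))\le r\quad\text{and}\quad B(v,r)\ne V.$$

A *certificate* is a triple $(w,\nu,T)$ with $T\ge1$ in which every station in the support of $\nu$ has at least $T$ sparse radii. Define

$$A(G)=\max\Big\{1,\ \sup_{\text{certificates}}\frac{T^{3/2}}{|w|}\Big\}.$$

Every certificate has $|w|\ge1/2$. To see this, choose a sparse radius $r_v$ at each station in the support. Take the stations in decreasing order of radius, and keep each one that lies outside the balls already kept. The kept balls cover the support, so their radii sum to at least 1. Shortest paths of length $r_v/2$ leaving the kept stations exist and are disjoint.

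Logarithms are binary, except for $\ln$. Let $\ell$ be the least power of two exceeding $2\log n+\ell_0$, where $\ell_0$ is a large absolute constant, and put $\Lambda=\log\ell=O(\log\log n)$. A sparse radius at $v$ satisfies $\nu(v)\le r<|w|$. Taking $v$ of largest mass gives $T\le1+\log(n|w|)$. A certificate of value at least 1 therefore has

$$T\le\ell,\qquad 1/2\le|w|\le\ell^2.\tag{2}$$

## 3 Minimum Transfer Requirement

### 3.1 A bound on regional totals

**Proposition 1.** *Fix $\epsilon\ge0$ and $0\le\delta<\beta\le1$. Suppose that an $(\epsilon,\delta)$-private mechanism on $\{0,1\}^V$, with real outputs, satisfies (1) with probability at least $\beta$ on every input. Then $C+1\ge cA(G)/\Lambda^{11/2}$, where $c>0$ depends only on $\epsilon,\delta,\beta$.*

We build one statistic for each of many scales around a random station. Each responds to a withdrawal there. Conservation bounds the sum of their absolute values, and comparison with other stations cancels their common noise.

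*Proof.* Fix a certificate of value at least 1. Put $\lambda=40\Lambda$ and $T'=\lceil T/(20\Lambda)\rceil-1$. We may assume that $T'$, and hence $\ell$, exceeds any required constant. Otherwise (2) bounds the value by $O(\Lambda^{3/2})$.

*Step 1: scales.* Stations of mass at least $1/(2n)$ carry at least half of $\nu$. Their sparse radii lie among at most $\ell$ powers of two in $[1/(2n),|w|)$. Group these radii by their exponents modulo $20\Lambda$. Some group contains at least $T/(20\Lambda)$ sparse radii for every station in a set of mass at least $1/\lambda$. Let $\mu\le\lambda\nu$ be $\nu$ conditioned on that set. List the group as $r_0>r_1>\dots>r_I$, so that $r_{i-1}=\ell^{20}r_i$.

Let $N_{I+1}$ be the support of $\mu$. Recursively choose a maximal $N_i\subseteq N_{i+1}$ with pairwise distances above $r_i/64$. Give each member of $N_{i+1}$ a parent in $N_i$ within that distance. A station $v$ in the support has ancestors $v_i\in N_i$ with $d(v,v_i)\le r_i/32$. Disjointness of the neighborhoods of radius $r_i/128$ gives

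$$|N_i|\le128|w|/r_i.\tag{3}$$

Members of different levels count as different *nodes*, and a node in $N_i$ has radius $r_i$. For $1\le i\le I$, a node is *eligible* if $r_i$ is sparse at one of its descendant stations. It is *active* if it is eligible and has fewer than $T'$ eligible proper ancestors. Every station in the support has exactly $T'$ active ancestors.

Draw $v$ from $\mu$. For every point $p$,

$$\Pr\big(v_i\text{ is active},\ d(v_i,p)\le r_i/4\big)\le\lambda r_i.\tag{4}$$

Indeed, all the stations counted lie within $r_i$ of one station at which $r_i$ is sparse. In the same way, an active node $u$ of radius $r$ has $\mu(B(u,r/4))\le\lambda r$ and $B(u,r/4)\ne V$.

*Step 2: shared families of cuts.* Call an active node $u$ of radius $r$ *wide* if the points within $r/4$ of it have total length above $\ell^5r$, and *narrow* otherwise. By (2), (4) and Markov's inequality, $v$ has a wide ancestor with probability at most $\ell\lambda|w|/\ell^5\le1/\ell$.

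Let $u$ be narrow. Each link of $\partial B(u,t)$ has a point at distance $t$ from $u$, reached from its inner end. These points are distinct for distinct $t$. Hence $\int_{r/8}^{r/4}|\partial B(u,t)|\,dt\le\ell^5r$, and at least half of these $t$ have $1\le|\partial B(u,t)|\le16\ell^5$. That range contains at most $\lambda/4$ powers of two. Choose one of them, the *width* $k$ of $u$, such that

$$I_u=\{t\in(r/8,r/4):k\le|\partial B(u,t)|<2k\}$$

has measure at least $r/(4\lambda)$. Let $P_u$ be the set of the boundary points for $t\in I_u$. Its length is at least $kr/(4\lambda)$. Under the map $p\mapsto d(u,p)$, length on $P_u$ has density at most $2k$.

Treat each width $k$ separately, starting with no marked points. Process the narrow nodes of that width in decreasing order of radius. If the marked length within $r/4$ of $u$ is below $kr/(8\lambda)$, make $u$ a *leader*. It marks the unmarked part of $P_u$ and becomes the owner of that part.

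Each leader marks new length at least $kr/(8\lambda)$. Summing over the leaders $b$ of all widths gives

$$\sum_bk_br_b\le2\lambda^2|w|.\tag{5}$$

Just after a node $u$ is processed, the marked set within $r/4$ of it has length at least $kr/(8\lambda)$. For each narrow ancestor $v_i$, independently draw a point $p_i$ uniformly from this set. Let $b$ be its owner and put $t=d(b,p_i)\in I_b$. The owner has the same width as $v_i$, and $r_b\ge r_i$.

Fix $i$ and $b$. By (4), the subprobability law of $t$, on the event that the owner is $b$, has density at most

$$\lambda r_i\cdot\frac{8\lambda}{kr_i}\cdot2k=16\lambda^2.\tag{6}$$

*Step 3: statistics.* Write $r=r_i$. Call the draw *regular* if $I_b$ meets both $[t-2r,t-r]$ and $[t+r,t+2r]$. For $z\in\mathbb R^V$, a regular draw defines

$$X_i(z)=\max_{s\in I_b\cap[t+r,t+2r]}z(B(b,s))-\max_{s\in I_b\cap[t-2r,t-r]}z(B(b,s)).$$

For an irregular draw, put $X_i(z)=z(B(v_i,s))$ with a fixed $s\in I_{v_i}$. Put $X_i=0$ if $v_i$ is wide or inactive.

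We have $d(v,v_i)<r/8$ and $d(v,p_i)<r$. In the regular case, $v$ is therefore in all the outer balls and in none of the inner balls. In both cases,

$$X_i(z+e_v)=X_i(z)+1\qquad\text{if }v_i\text{ is narrow}.\tag{7}$$

For any station $y$, adding $e_y$ changes $X_i$ by at most 1. Say that $y$ *affects* $X_i$ if it changes it for some $z$. In the irregular case this requires $d(v_i,y)\le r/4$. In the regular case it requires $y\in B(b,r_b/4)$ and $|d(b,y)-t|\le2r$. Let $g(y)$ count the leaders $b$ with $y\in B(b,r_b/4)$. From (4)–(6),

$$\Pr(y\text{ affects }X_i)\le(\lambda+64\lambda^2g(y))r_i,\qquad \mathbb E\,g(v)\le2\lambda^3|w|.\tag{8}$$

*Step 4: total size.* Suppose that $|z(S)|\le C|\partial S|$ for every $S\subseteq V$. We show that

$$\mathbb E\sum_i|X_i(z)|=O(\lambda^4C|w|).\tag{9}$$

Fix a leader $b$ of width $k$ and radius $R$. By (5) and (6), it suffices to bound by $O(kRC)$ the sum, over radii $r\le R$, of the integral over $t\in I_b$ of an upper bound for $|X_i|$.

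An irregular $t$ lies within $r$ of an endpoint of a component of $\mathbb R\setminus I_b$ of length at least $r$. Sum over the geometrically spaced radii. Each bounded component contributes measure proportional to its length, and the two unbounded components contribute $O(R)$. Irregular statistics are at most $2kC$ in absolute value, so their total is $O(kRC)$.

For regular draws, define $h(s)=z(B(b,s))+2kC$ on $I_b$ and $h=0$ elsewhere. Then $0\le h\le4kC$. Let $M_r(t)$ be the maximum of $h$ on $[t-2r,t+2r]$. At a regular $t$,

$$|X_i|\le2M_r(t)-M_{r/4}(t+3r/2)-M_{r/4}(t-3r/2).$$

The right side is nonnegative for every real $t$. Its integral is $2(\int M_r-\int M_{r/4})$. Since $\int M_r$ is nondecreasing in $r$ and successive radii differ by more than a factor of 4, the sum is at most $2\int M_R=O(kRC)$. This proves (9).

*Step 5: the test.* Fix $0<\eta<(\beta-\delta)/(6+2e^\epsilon)$, and put $a=\sqrt{\eta T'}/8\ge4$. Let $Y_i(z)$ be $X_i(z)$ clipped to $[-a,a]$. Define

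$$\Psi(z)=\sum_{i:\ v_i\text{ active}}\Big(Y_i(z)-\mathbb E\big[Y_i(z)\mid v_{i-1},\ v_i\text{ active}\big]\Big).$$

Here the conditional expectation is taken over a fresh draw, with the vector $z$ held fixed. Given the draws at earlier levels, the law of $(v_i,p_i)$ depends only on $v_{i-1}$. For fixed $z$, the summands are thus martingale differences, and $\mathbb E\Psi(z)^2\le a^2T'$. Consequently

$$\Pr(|\Psi(z)|>T'/8)\le\eta\qquad\text{for every fixed }z.\tag{10}$$

Adding $e_v$ also changes the subtracted expectations. Their total change is at most $N$, the sum over active levels of the conditional probability that $v$ affects the fresh statistic.

To bound $N$, first consider parents $u\in N_{i-1}$ with $\Pr(v_{i-1}=u,\ v_i\text{ active})<\ell^{10}r_i$. By (3), they contribute at most $128|w|\ell^{-10}$ to the expectation at level $i$. For every other parent, (8) bounds the conditional probability by $(\lambda+64\lambda^2g(v))\ell^{-10}$. Therefore

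$$\mathbb EN\le\ell^{-9}\big(128|w|+\lambda+128\lambda^5|w|\big)\le1/\ell.$$

Suppose that $C\le c'T'^{3/2}/(\lambda^4|w|)$ for a sufficiently small $c'=c'(\eta)$, and let $z$ be as in Step 4. With probability at least $1-3\eta$, all of the following hold:

- No ancestor is wide, and $N\le1$.
- At least $T'/2$ active levels have $|X_i(z)|\le a-2$, by (9).
- $\Psi(z-e_o)\ge-T'/8$, by (10).

By (7), adding $e_v$ to $z-e_o$ raises $Y_i$ by exactly 1 at those levels and lowers no $Y_i$. Hence

$$\Psi(z+e_v-e_o)\ge-T'/8+T'/2-1>T'/8.\tag{11}$$

For an output $W$, put $z(W,q)=W-q-(W(V)-q(V))e_o$. Condition (1) is exactly the hypothesis of Step 4 for this vector. Draw $q$ uniformly from $\{0,1\}^V$, independently of $v$ and the points $p_i$. Let $q^0,q^1$ be $q$ with coordinate $v$ set to 0 and 1. Consider the event $\Psi(z(W,q^0))>T'/8$.

Conditioning on the value of $q_v$ at most doubles any probability. On input $q^0$, the event therefore has average probability at most $2\eta$, by (10). On input $q^1$, we have $z(W,q^0)=z(W,q^1)+e_v-e_o$, so (11) gives average probability at least $\beta-6\eta$. Privacy would imply $\beta-6\eta\le2\eta e^\epsilon+\delta$, contrary to the choice of $\eta$.

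Thus $C=\Omega(T^{3/2}/(\Lambda^{11/2}|w|))$. Taking the supremum over certificates completes the proof. ∎

### 3.2 A nearly matching mechanism

Now let $0<\epsilon\le1$, $0<\delta\le1/2$ and $L=\ln(2/\delta)$. We first protect most stations under a given distribution $\nu_0$. The plan is to spread a withdrawal over successively sparser sets of stations and to add noise at each step. All implicit constants in this subsection are absolute.

Let $N=4^J$ be the least power of four that is at least $4n$, so $J\le\ell$. Take a cyclic depth-first tour of a spanning tree. Repeat stations in place to obtain $N$ *positions*, with station $v$ occupying at least a fraction $(\nu_0(v)+\mathbf 1_{v=o})/8$ of them. This is possible because the tour and the required repetitions each use at most $N/2$ positions.

For $0\le j\le J$, put

$$\theta_j=4^j/N,\qquad K_j=\min(4^j,\ell^8).$$

Let $U_j$ consist of every $(4^j/K_j)$-th position, so $|U_j|=K_j/\theta_j$. Its members are the level-$j$ *terminals*. Each begins a *block* that ends just before the next terminal. Set $U_{-1}=U_0$ and $K_{-1}=1$.

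Consider lengths with $|w|=1$, so that the tour has length at most 2. For $j\ge1$, let $R_j(x)$ be the $K_j$-th smallest distance from position $x$ to a member of $U_j$. This function is 1-Lipschitz. Put $\kappa_j=R_j/\theta_j$ and $\kappa_0=R_0=0$. Every $4^j$ consecutive positions contain $K_j$ terminals. Averaging over all positions therefore gives $\operatorname{avg}\kappa_j\le2$. Define

$$\Phi(w)=1+\sum_{j=1}^J\operatorname{avg}\kappa_j^{2/3},\qquad\Phi_*=\sup_{|w|=1}\Phi(w).$$

For $i\le j$, level-$i$ blocks are single positions or have average length at most $2\theta_i\ell^{-8}$. The Lipschitz property gives

$$\operatorname{avg}_{U_i}\kappa_j\le3,\qquad\operatorname{avg}_{U_i}\kappa_j^{2/3}\le\operatorname{avg}\kappa_j^{2/3}+1/\ell.\tag{12}$$

**Lemma 2.** $\Phi_*^{3/2}=O(\Lambda^3A(G))$.

*Proof.* Fix $w$. Call a level-$j$ block *long* if its length exceeds $\theta_j/\ell^3$. Such blocks occur only when $K_j=\ell^8$. They contain at most a fraction $2\ell^{-5}$ of the positions at each level, and $2\ell^{-4}$ over all levels. By Hölder's inequality and $\operatorname{avg}\kappa_j\le2$, those positions contribute $O(1)$ to $\Phi(w)$. Terms with $\kappa_j<\ell^{-2}$ or $\kappa_j\ge\ell^6$ also contribute $O(1)$.

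If $\Phi(w)$ is bounded by a constant, there is nothing to prove. Otherwise group the remaining terms dyadically by the size of $\kappa_j$. Then group positions dyadically by their number of terms of that size. There are $O(\Lambda^2)$ groups. We obtain $\gamma\ge\ell^{-2}$, an integer $T\ge1$, and a set $P$ containing a fraction $p$ of the positions. No member of $P$ lies in a long block, each has at least $T$ levels with $\kappa_j\ge\gamma$, and

$$pT\gamma^{2/3}=\Omega(\Phi(w)/\Lambda^2).$$

Let $\nu$ be the law of the station at a uniform position of $P$. Fix $x\in P$ and one of its levels $j$. The ball $B(x,\gamma\theta_j/2)$ omits some station, because $R_j(x)\ge\gamma\theta_j$. Each position of $P$ in this ball has its terminal at distance less than $\gamma\theta_j$ from $x$. Fewer than $K_j$ terminals are that close. The ball therefore has $\nu$-mass at most $\theta_j/p$.

Choose a power of two $p'\in(p/2,p]$ and multiply all lengths by $2/(\gamma p')$. The radii $\theta_j/p'$ are now sparse. The resulting certificate has value at least $T^{3/2}\gamma p/4\ge(pT\gamma^{2/3})^{3/2}/4$. ∎

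Say that a real random flow $f$ *hides $v$ with parameters $(\epsilon',\delta')$* if $\operatorname{div}f$ and $\operatorname{div}f+e_v-e_o$ are $(\epsilon',\delta')$-close.

**Lemma 3.** *There is a random flow, always bounded on every link by $O(\sqrt{L(L+\Lambda)}\,\Phi_*^{3/2}/\epsilon)$, that hides with parameters $(\epsilon/2,\delta/4)$ every station in a set of $\nu_0$-mass at least $3/4$.*

*Proof. Step 1: routings and noise.* A *routing* assigns to each $1\le j\le J$ and $t\in U_{j-1}$ a random terminal of $U_j$ and a random simple path to it. Each terminal must be chosen with probability at most $1/K_j$.

Let $Q_j(t',t)$ be the probability of choosing $t'$, and let $Q_0$ be the identity. Let column $t$ of $F_j$ be the expected unit flow along the chosen path. Viewing vectors on terminals as vectors on stations, we have

$$\operatorname{div}F_jy=y-Q_jy.\tag{13}$$

Every column of $Q_J$ is uniform, because $|U_J|=K_J$.

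Given $w$ and a routing, define for $u\in U_{j-2}$ and $t\in U_{j-1}$

$$h_j(u)=\kappa_j(u)+\kappa_{j-1}(u)+\ell^{-2},\qquad\sigma_{jt}^2=K_{j-2}^{-2}\sum_uQ_{j-1}(t,u)h_j(u)^{-2/3}.$$

Put $\Gamma=c_0\sqrt{L\Phi_*}/\epsilon$ and $\tau=c_0\sqrt{L+\Lambda}$, with $c_0$ a large absolute constant. Draw independent centered Gaussians $\xi_j(u)$ of variance $\Gamma^2h_j(u)^{-2/3}/K_{j-2}$. The entries of $Q_{j-1}$ are at most $1/K_{j-2}$, so $(Q_{j-1}\xi_j)(t)$ has standard deviation at most $\Gamma\sigma_{jt}$.

Clip this variable to $[-\tau\Gamma\sigma_{jt},\tau\Gamma\sigma_{jt}]$ and add an independent uniform variable on $[-\ell^{-9},\ell^{-9}]$. Call the result $y_j(t)$, and set

$$f=\sum_{j=1}^JF_jy_j.$$

On link $e$, this flow is always bounded by

$$\operatorname{load}(e)=\sum_{j,t}(\tau\Gamma\sigma_{jt}+\ell^{-9})\Pr(\text{the path for }(j,t)\text{ uses }e).$$

*Step 2: choosing lengths and paths.* We use Kakutani's theorem [11]: a correspondence from a nonempty compact convex Euclidean set to itself has a fixed point if its graph is closed and its values are nonempty and convex.

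Map a pair consisting of $w$ and a routing to all pairs of the following kind. The new lengths $w'$ maximize $\sum_ew'_e\operatorname{load}(e)$ subject to $|w'|=1$. The new routing minimizes every expected path length under $w$. Both objectives are jointly continuous and are linear in the variable being optimized, so the theorem applies.

Use a fixed point from now on. Every path used for $(j,t)$ is then a shortest path of length at most $R_j(t)$. Moreover,

$$\max_e\operatorname{load}(e)=\sum_ew_e\operatorname{load}(e)\le\sum_{j,t}(\tau\Gamma\sigma_{jt}+\ell^{-9})\theta_j\kappa_j(t).\tag{14}$$

If $Q_{j-1}(t,u)>0$, then $d(t,u)\le R_{j-1}(u)$, and so $\kappa_j(t)\le h_j(u)$. It follows that

$$K_{j-2}\,\sigma_{jt}\kappa_j(t)\le\kappa_j(t)^{1/3}\Big(\sum_uQ_{j-1}(t,u)h_j(u)^{2/3}\Big)^{1/2}\le\kappa_j(t)^{2/3}+\sum_uQ_{j-1}(t,u)h_j(u)^{2/3}.$$

The columns of $Q_{j-1}$ sum to 1, and $\theta_j/K_{j-2}\le16/|U_{j-2}|\le16/|U_{j-1}|$. Summing over $t$ and $j$ and using (12) bounds the first part of (14) by $O(\tau\Gamma\Phi_*)$. The second part is at most $\ell^{-9}\sum_j12K_{j-1}\le12$. This proves the capacity bound.

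*Step 3: sensitivity.* Start at a position $x=X_{-1}=X_0$, and draw $X_j$ from column $X_{j-1}$ of $Q_j$. Let $\pi_j^x$ be its law. All its entries are at most $1/K_j$. The Lipschitz property gives $d(x,X_j)\le2d(x,X_{j-1})+R_j(x)$, and hence

$$d(x,X_j)/\theta_j\le\sum_{i\le j}2^{i-j}\kappa_i(x).$$

Apply the Lipschitz property again and use subadditivity of $s\mapsto s^{2/3}$. Every trajectory satisfies

$$\sum_jh_j(X_{j-2})^{2/3}=O\Big(1+\sum_j\kappa_j(x)^{2/3}\Big).$$

Call a station *good* if its positions have $\sum_j\kappa_j^{2/3}\le32\Phi_*$. At most a fraction $1/32$ of positions are bad. By the choice of repetitions, $o$ is good and the good stations have $\nu_0$-mass at least $3/4$. At a good position,

$$\sum_{j,u}\frac{\pi^x_{j-2}(u)^2}{\operatorname{Var}\xi_j(u)}\le\Gamma^{-2}\,\mathbb E\sum_jh_j(X_{j-2})^{2/3}=O\Big(\frac{\epsilon^2}{c_0^2L}\Big).\tag{15}$$

*Step 4: privacy.* Choose positions of a good station $v$ and of $o$, and put $\Delta_j=\pi_j^v-\pi_j^o$. We use the Gaussian mechanism theorem [8, Theorem A.1]. For $\epsilon'<1$, a standard Gaussian vector is $(\epsilon',\delta')$-close to its translate by any vector of norm below $\epsilon'/\sqrt{2\ln(1.25/\delta')}$. By (15), the vectors $(\xi_j)$ and $(\xi_j+\Delta_{j-2})$ are $(\epsilon/2,\delta/8)$-close.

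This translation adds $\Delta_{j-1}(t)$ to $(Q_{j-1}\xi_j)(t)$. By (15) and Cauchy–Schwarz, $|\Delta_{j-1}(t)|\le\Gamma\sigma_{jt}$. Except with probability $2e^{-(\tau-1)^2/2}$, neither value is clipped, and the clipped variable also moves by exactly $\Delta_{j-1}(t)$. Otherwise it misses that movement by at most $|\Delta_{j-1}(t)|$.

The expected $\ell_1$ norm of all these discrepancies is at most $4\ell e^{-(\tau-1)^2/2}$. The uniform noise turns this into total variation distance at most $2\ell^{10}e^{-(\tau-1)^2/2}\le\delta/16$. Thus $(y_j)$ and $(y_j+\Delta_{j-1})$ are $(\epsilon/2,\delta/4)$-close. Finally, (13) and $\Delta_J=0$ give

$$\operatorname{div}\sum_jF_j\Delta_{j-1}=\Delta_0-\Delta_J=e_v-e_o.\qquad∎$$

### 3.3 Capacity and staffing

**Theorem 4 (Minimum transfer capacity).** *Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $L=\ln(2/\delta)$. For every connected network with $n\ge16$ stations and every choice of $o$,*

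$$c_{\epsilon,\delta}\,\frac{A(G)}{(\log\log n)^6}\le C(G)\le c\,\frac{L^2}{\epsilon}\,A(G)(\log\log n)^4.$$

*Here $c$ is absolute and $c_{\epsilon,\delta}>0$ depends only on $\epsilon$ and $\delta$. The upper bound is attained with $2\lceil2L/\epsilon\rceil$ standby diners. The lower bound holds with any roster.*

*Proof.* Proposition 1 with $\beta=1$, together with $C(G)\ge1$, gives the lower bound.

Lemmas 2 and 3 apply to every $\nu_0$, with a common capacity bound. Apply the minimax theorem to the finitely many sets of stations that such flows can hide. It gives a distribution over flow laws under which each station is hidden with probability at least $3/4$.

Choose $\lceil\log(4/\delta)\rceil$ laws independently, sample an independent flow from each, and let $f$ be their sum. Adding independent noise preserves closeness. Hence $f$ hides every station with parameters $(\epsilon/2,\delta/2)$. It is always bounded by $C'=O(L^2\Lambda^{7/2}A(G)/\epsilon)$.

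Put $k=\lceil2L/\epsilon\rceil$. Independently draw $U\in\{0,\dots,2k\}$ with probabilities proportional to $e^{-\epsilon|U-k|/2}$, as in [4]. Each endpoint has mass at most $\delta/2$, so $U$ and $U+1$ are $(\epsilon/2,\delta/2)$-close. Set

$$\widetilde W=q+Ue_o+\operatorname{div}f.$$

Adding $e_v$ to $q$ has the same effect as adding 1 to $U$ and $e_v-e_o$ to $\operatorname{div}f$. By composition, $\widetilde W$ is $(\epsilon,\delta)$-private.

Its total is an integer. Fix a spanning tree rooted at $o$, and round every subtree sum of $\widetilde W$ to a nearest integer. This determines an integer vector $W$ and preserves privacy. The change is the divergence of a flow bounded by $1/2$. Thus the integer vector $W-q-Ue_o$ can be routed with capacity $C'+1/2$. By integrality of network flows, it has an integer routing with capacity $\lceil C'+1/2\rceil$. The steward carries out that routing and serves $U$ diners. ∎

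Proposition 1 and Theorem 4 also apply to ordinary query release. Ask for the least $C\ge1$ such that some private real-valued release satisfies (1) with probability $2/3$. At fixed $\epsilon$ and $\delta$ in the stated range, this is $A(G)$ up to powers of $\log\log n$. On a tree, it is the optimal maximum error for the counts of a given hierarchy. Parallel links assign a separate integer tolerance to each count.

## 4 Evaluation on Particular Networks

### 4.1 Two estimates

**Proposition 5.** *(a) A network with $m$ links and diameter $D$ has $A(G)=\Omega((D/m)\log^{3/2}D)$.*

*(b) If every cut with at least $s\ge1$ stations on each side has at least $k$ links, then $A(G)=O(\log^{3/2}(2s)+k^{-1}\log^{3/2}n)$.*

*Proof.* For (a), take the distance layers from an endpoint of a diameter. Choose $D'=\lceil D/2\rceil$ of the cuts between consecutive layers, each with at most $2m/D$ links. Give their links length $4/D'$ and all others length zero, so $|w|\le8m/D$. Let $\nu$ be uniform on one station from each of the $D'+1$ resulting groups of layers. Every dyadic radius in $[2/D',1]$ is sparse.

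For (b), we may assume $s\le n$ by (2). Take a certificate of value at least 1, and divide its sparse pairs $(v,r)$ into three kinds.

First suppose that $B(v,r/8)$ has fewer than $s$ stations. Let $\rho(v)$ be the length of the $2s$ steps after the first visit to $v$ in a cyclic depth-first tour. Then $\nu(v)\le r<8\rho(v)$ and $\sum_v\rho(v)\le4s|w|$. By Jensen's inequality, the mean number of such radii is at most $1+\log(1+32s|w|)$.

Next suppose that $B(v,r/4)$ omits fewer than $s$ stations. If this happens with $r<1/2$, some station has mass at least $1/(2s)$, and $T\le1+\log(2s|w|)$. Otherwise each station has at most $1+\log(2|w|)$ such radii.

In the remaining case, the points within $r/4$ of $v$ have length at least $kr/8$. For fixed $r$, the stations of this kind within $r/4$ of any one point have mass at most $r$. Their total mass is therefore at most $8|w|/k$.

Average over stations of mass at least $1/(2n)$, whose sparse radii lie among $O(\log n)$ values. Since $|w|\le T^{3/2}$, we obtain $T=O(\log(2s)+|w|\log n/k)$. Combining this with (2) proves (b). ∎

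### 4.2 Paths, tori and hierarchies

Table 1 lists some consequences. The first two rows follow from Proposition 5, with $s=1$ in part (b).

For the torus, put $k=\min(a,\lceil\log^{3/2}n\rceil)$. A cut with fewer than $k$ links splits fewer than $k$ rows and fewer than $k$ columns. The unsplit rows and columns all lie on one side, so the other side has fewer than $k^2$ stations. Part (b) applies with $s=k^2$, and part (a) gives the lower bound.

For a complete binary tree of depth $D$, give the links at depth $j$ length $2^{1-j}$ and let $\nu$ be uniform on the leaves. This certificate has $T=D$ and $|w|=2D$. In the other direction, a withdrawal changes the flow on at most $D$ links. Independent Gaussian flows of standard deviation $O(\sqrt D)$, clipped at $O(\sqrt{D\log D})$, therefore suffice.

**Table 1:** Minimum capacity for fixed $\epsilon$ and $\delta$, up to powers of $\log\log n$.

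| Network | Capacity |
|---|---|
| Path | $\log^{3/2}n$ |
| Any $k$-edge-connected network | at most $1+k^{-1}\log^{3/2}n$ |
| $a\times b$ torus, $3\le a\le b$ | $1+a^{-1}\log^{3/2}n$ |
| Complete binary tree | $\log^{1/2}n$ |

The path and the binary tree both have about $\log n$ sparse radii. On the path, all scales use the same links. In the binary tree, each scale needs links of its own, and the denominator $|w|$ records that difference.

## 5 Related Work and Scope

The reconciliation model is Valech's [17], and the nonnegative roster noise is due to Case, Honaker and Movahedi [4]. Adding noise at successive scales goes back to the tree mechanisms for continual counting [5, 7]. Boedihardjo, Strohmer and Vershynin use a tour to carry a one-dimensional mechanism to a general metric space [2]. Dagan and Kur study noise with a hard bound [6].

The closest lower bounds are those of Bairaktari, Dahl and Larsen [1] and of Harrison and Leeman [10], which concern the path. They have no $\log\log n$ loss, and we do not improve them. The accumulation of local noise along a root-to-leaf path is central to [1]. The exponent $3/2$ also appears in Talagrand's small-ball theorem for the Brownian sheet [16]. Our test is a fingerprinting test in the sense of [3], and sparsity is a finite-scale form of Frostman's condition. The shared families of cuts in Section 3.1 extend the accumulation argument to arbitrary networks.

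For general linear queries, discrepancy and factorization norms determine the optimal error up to logarithmic factors [9, 12, 13]. Räcke's decompositions reduce a network to a tree at a further polylogarithmic loss [15]. Such losses are comparable to the whole range of $A(G)$, which is at most of order $\log^{3/2}n$. Peres and Sly study the related question of whether a deleted point can be detected in an independently perturbed lattice [14].

Theorem 4 leaves a gap polynomial in $\log\log n$, so it does not decide which families of networks have bounded capacity. It does not give the optimal dependence on $\epsilon$ and $\delta$. We have not shown that $A(G)$ or the fixed point in Lemma 3 can be computed efficiently. The steward is trusted and completes all transfers before any count is published.

## 6 Conclusion

One standby roster can protect an entire network while all its stock counts remain exact. The remaining cost is the capacity to move stock. For fixed privacy parameters, and up to powers of $\log\log n$, that cost is determined by the number of sparse scales that the network supports and the total link length needed to support them.

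## References

[1] Konstantina Bairaktari, Markus Engelund Dahl, and Kasper Green Larsen. 2026. The Binary Tree Mechanism is Optimal for Differentially Private Continual Counting. arXiv:2607.00876.

[2] March Boedihardjo, Thomas Strohmer, and Roman Vershynin. 2024. Private Measures, Random Walks, and Synthetic Data. *Probability Theory and Related Fields* 189.

[3] Mark Bun, Jonathan Ullman, and Salil Vadhan. 2014. Fingerprinting Codes and the Price of Approximate Differential Privacy. In *STOC*. arXiv:1311.3158.

[4] Benjamin M. Case, James Honaker, and Mahnush Movahedi. 2021. The Privacy-preserving Padding Problem: Non-negative Mechanisms for Conservative Answers with Differential Privacy. arXiv:2110.08177.

[5] T.-H. Hubert Chan, Elaine Shi, and Dawn Song. 2011. Private and Continual Release of Statistics. *ACM Transactions on Information and System Security* 14, 3.

[6] Yuval Dagan and Gil Kur. 2022. A Bounded-Noise Mechanism for Differential Privacy. In *COLT*.

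[7] Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum. 2010. Differential Privacy under Continual Observation. In *STOC*.

[8] Cynthia Dwork and Aaron Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4, 211–407.

[9] Alexander Edmonds, Aleksandar Nikolov, and Jonathan Ullman. 2020. The Power of Factorization Mechanisms in Local and Central Differential Privacy. In *STOC*.

[10] Charlie Harrison and Ethan Leeman. 2026. Tight Lower Bounds for Differentially Private Continual Counting. arXiv:2609.17650.

[11] Shizuo Kakutani. 1941. A Generalization of Brouwer's Fixed Point Theorem. *Duke Mathematical Journal* 8, 457–459.

[12] Aleksandar Nikolov, Kunal Talwar, and Li Zhang. 2013. The Geometry of Differential Privacy: The Sparse and Approximate Cases. In *STOC*.

[13] Aleksandar Nikolov and Haohua Tang. 2023. General Gaussian Noise Mechanisms and Their Optimality for Unbiased Mean Estimation. arXiv:2301.13850.

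[14] Yuval Peres and Allan Sly. 2014. Rigidity and Tolerance for Perturbed Lattices. arXiv:1409.4490.

[15] Harald Räcke. 2002. Minimizing Congestion in General Networks. In *FOCS*.

[16] Michel Talagrand. 1994. The Small Ball Problem for the Brownian Sheet. *Annals of Probability* 22, 1331–1354.

[17] Lenora S. Valech. 2026. Cover Traffic Under Exact Stock Reconciliation. Preprint, capstract:2611.00064v1.
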